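# THE TIGHT LEADING CONSTANT IN THE MULTIVARIATE DVORETZKY–KIEFER–WOLFOWITZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

Let $\hat F_n$ be the empirical distribution function of $n$ i.i.d. vectors in $\mathbb R^d$, $d\ge2$, with distribution function $F$. We prove that, as $\lambda\to\infty$,
$$\sup_{n,F}P\Big(\sqrt n\sup_x|\hat F_n(x)-F(x)|>\lambda\Big)\sim2\kappa_d(4\lambda^2)^{d-1}e^{-2\lambda^2},$$
where $\kappa_d$ measures the largest number of ways to halve a finite set by orthants. We show that $\kappa_d=1/(d-1)!$ for $d\le4$. For $d\ge5$ it is strictly smaller, and we give bounds for it. In the plane we obtain nonasymptotic results. For every $n$, each one-sided statistic is stochastically largest under the uniform law on the antidiagonal, and the two-sided probability above is at most $8(\lambda^2+1)e^{-2\lambda^2}$ for all $n$, $F$ and $\lambda$. The factor 8 cannot be reduced.

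## 1. Introduction.

Consider $n$ independent vectors in $\mathbb R^d$ with a common, arbitrary distribution function $F$. Write $C_x=\{y:y\le x\}$ for the orthant with corner $x$, and $\hat F_n(x)$ for the fraction of the sample in $C_x$. With $Z_n=\sqrt n(\hat F_n-F)$, the Kolmogorov–Smirnov statistics are
$$D_n^+=\sup_xZ_n(x),\qquad D_n^-=\sup_x-Z_n(x),\qquad D_n=\sup_x|Z_n(x)|.$$

For $d=1$, Dvoretzky, Kiefer and Wolfowitz (1956) bounded their tails by a multiple of $e^{-2\lambda^2}$. Massart (1990) found the best multiple:
$$P(D_n>\lambda)\le2e^{-2\lambda^2}.$$
Reeve (2024) removed a restriction on $\lambda$ from the one-sided version.

For $d\ge2$ the laws of these statistics depend on $F$, even when $F$ is continuous. A tight constant therefore requires a maximization over $F$ as well as over $n$. Kiefer and Wolfowitz (1958) gave a first exponential bound, and Kiefer (1961) reached every exponent below 2. At the exponent 2 a polynomial factor is unavoidable. This is seen from the law $F_0$ of $(U,1-U)$, with $U$ uniform on $[0,1]$, under which $D_n$ is the statistic of Kuiper (1960).

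Adler and Brown (1986) found the order $\lambda^{2(d-1)}e^{-2\lambda^2}$ for the Gaussian limit. In the plane they used Slepian's inequality to compare the one-sided limit with that for $F_0$. Exact tail asymptotics of the limit are known for fixed regular $F$ [see Piterbarg (1996) and Bai and Kalaj (2018)]. For finite samples, Talagrand (1994) obtained polynomial factors with unspecified constants, and the bound stated for all $n$ by Naaman (2021) has a factor that grows with $n$.

The tight leading constant turns out to be combinatorial. Take $2m$ points of $\mathbb R^d$ with no ties in any coordinate, and count their subsets of size $m$ that are cut off by an orthant. Let $h_d(m)$ be the largest possible count, and set
$$\kappa_d=\limsup_{m\to\infty}h_d(m)/m^{d-1}.$$

**THEOREM 1.** *Fix $d\ge2$.*

(i) *As $\lambda\to\infty$, for either sign,*
$$\sup_{n,F}P(D_n^\pm>\lambda)\sim\kappa_d(4\lambda^2)^{d-1}e^{-2\lambda^2},\qquad\sup_{n,F}P(D_n>\lambda)\sim2\kappa_d(4\lambda^2)^{d-1}e^{-2\lambda^2}.$$

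(ii) *If $d\le4$, then $\kappa_d=1/(d-1)!$. If $d\ge5$, then*
$$\frac{(\log2)^{d-1}}{(d-1)!}\le\kappa_d<\frac1{(d-1)!}.$$

COMMENT 1. To leading order, Massart's factor 2 thus becomes $8\lambda^2$, $16\lambda^4$ and $64\lambda^6/3$ in dimensions 2, 3 and 4. The supremum is taken before the limit, so $n$ and $F$ may depend on $\lambda$ in any way. We do not evaluate $\kappa_d$ for $d\ge5$, and we give no explicit remainder for $d\ge3$.

In the plane, the one-sided maximization over $F$ can be solved exactly.

**THEOREM 2.** *Let $d=2$, and let $\psi$ be continuous on $[0,1]^2$ and either nondecreasing or nonincreasing in its first argument. For every $n$, the statistic $\sup_x\psi(\hat F_n(x),F(x))$ is stochastically largest when $F=F_0$. In particular, for all $n$, $F$ and $\lambda$,*
$$P_F(D_n^\pm>\lambda)\le P_{F_0}(D_n^\pm>\lambda).$$

An analysis of the case $F=F_0$ then gives a bivariate form of Massart's inequality.

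**COROLLARY 1.** *Let $d=2$. For all $n$, all $F$ and all $\lambda>0$,*
$$P(D_n>\lambda)\le8(\lambda^2+1)e^{-2\lambda^2}.\tag{1.1}$$
*Moreover $P(D_n^->\lambda)\le(4\lambda^2+2)e^{-2\lambda^2}$ for all $\lambda>0$, and $P(D_n^+>\lambda)\le(4\lambda^2+6)e^{-2\lambda^2}$ for $\lambda^2\ge1.49$.*

COMMENT 2. (i) By Theorem 1, the coefficient of $\lambda^2$ is optimal in all three bounds.

(ii) By (1.1), $\hat F_n\pm1.81/\sqrt n$ is a 95% confidence band for every bivariate law and every sample size. Kuiper's limit law shows that 1.81 cannot be replaced by 1.74.

(iii) Theorem 2 is one-sided. We do not claim that $F_0$ is exactly least favorable for $D_n$.

## 2. Proof of the results in the plane.

In any dimension, a vector with law $F$ is the image, under the marginal quantile functions, of a vector with uniform marginals. Passing to the latter can only enlarge the suprema above. So we assume from now on that $F$ has uniform marginals. We also write $F$ for the corresponding measure, and $N(A)$ for the number of observations in $A$. We set
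$$\varepsilon=\lambda/\sqrt n,\qquad a=n\varepsilon,\qquad\theta=4\varepsilon,$$
and assume $\varepsilon<1$, since otherwise the tail probabilities vanish.

The idea is the following. Order a finite set of points by decreasing $i$th coordinate, for each $i$. The complement of an orthant is then a union of initial segments, one from each order. Such unions fluctuate most when the segments overlap least. We prove this with the shifting operation of Erdős, Ko and Rado (1961), which takes the place of Slepian's inequality.

**LEMMA 1.** *Let $(\xi_p)_{p\in E}$ be finitely many exchangeable real variables, and put $\xi(A)=\sum_{p\in A}\xi_p$. Fix $p\ne q$ in $E$. Let $A^*$ be obtained from $A$ by replacing $q$ with $p$ if $q\in A$ and $p\notin A$, and let $A^*=A$ otherwise. For any family $\mathcal A$ of subsets of $E$ and any thresholds $z_k\in[-\infty,\infty]$,*
$$P\big(\xi(A^*)>z_{|A|}\text{ for some }A\in\mathcal A\big)\le P\big(\xi(A)>z_{|A|}\text{ for some }A\in\mathcal A\big).$$

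PROOF. Condition on the unordered pair $\{\xi_p,\xi_q\}$ and on all the other variables. The event on the right has the form $G\cup\{\xi_p>s\}\cup\{\xi_q>t\}$, where $G$, $s$ and $t$ are determined by the conditioning. The event on the left is $G\cup\{\xi_p>s\wedge t\}$. Since $\xi_p$ and $\xi_q$ have the same conditional law, the inequality follows. □

We call this operation the shift from $q$ to $p$.

PROOF OF THEOREM 2. Take two orders on $E$, and let $\mathcal A$ consist of the unions $I\cup J$, with $I$ initial for the first order and $J$ initial for the second. We first show that the probability on the right in Lemma 1 is largest when the orders are opposite.

If they are not opposite, some $p$ immediately precedes some $q$ in the second order and also precedes it in the first. Exchange $p$ and $q$ in the second order, and call the new family $\mathcal A'$. We claim that each $I\cup J\in\mathcal A$ is the shift from $q$ to $p$ of a member of $\mathcal A'$.

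If $J$ is still initial, then $I\cup J\in\mathcal A'$. This set does not contain $q$ without $p$, so it is its own shift. Otherwise $J=J_0\cup\{p\}$, where $J_0$ is the segment preceding $p$. If $p\in I$, we may replace $J$ by $J_0$ and return to the first case. If $p\notin I$, then $q\notin I$, and $I\cup J$ is the shift of $I\cup J_0\cup\{q\}\in\mathcal A'$.

By Lemma 1 the exchange does not decrease the probability. Finitely many exchanges make the orders opposite.

Now let $E$ be a population of $L$ independent points with law $F$, and let $F_L$ be its distribution function. Draw $n$ times from $E$ with replacement. Given $E$, the numbers of draws of its points are exchangeable. Take for $\xi$ these numbers or their negatives, according to the direction in which $\psi$ is monotone. The event $\{\sup_x\psi(\hat F_n(x),F_L(x))>z\}$ is then of the kind just considered. Under $F_0$ the two orders are always opposite, so this event is at least as likely under $F_0$ as under $F$.

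As $L\to\infty$, the draws are distinct with probability tending to 1, and $\sup|F_L-F|\to0$. Thus the statistic converges in law to that of the theorem. Stochastic order is preserved in the limit. □

We turn to Corollary 1. Under $F_0$, orthants correspond to intervals. After rescaling, the sample consists of $n$ uniform points of $[0,n]$, and $\sqrt nD_n^\pm$ becomes
$$V^\pm=\sup_I\pm\big(N(I)-|I|\big),$$
where $I$ runs over closed intervals. Put
$$S(t)=N[0,t]-t,\qquad T(a)=P(\sup S>a)=P(\inf S<-a).$$
Call a sample point a record if $S$ exceeds there all its earlier values. Let $K$ be the number of records, and let $H_1,\dots,H_K$ be the successive increases of the running maximum. Set
$$\pi(m)=\frac{n!}{(n-m)!\,n^m}\quad(0\le m\le n),\qquad\pi(m)=0\quad(m>n).$$
Then $\pi(m)-\pi(m+1)=m\pi(m)/n$. Finally, let $\nu$ be the number of independent uniform variables on $[0,1]$ needed for their sum to exceed $a$.

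The first assertion of the next lemma is a conditional form of the Pollaczek–Khinchine formula, in the spirit of Dwass (1974). The inequality is that of Massart and Reeve, for which we obtain a short proof.

**LEMMA 2.** *On $(0,1)^m$ we have $P(K\ge m,\ (H_1,\dots,H_m)\in dh)=\pi(m)\,dh$. Consequently*
$$T(a)=E\pi(\nu)\le e^{-2\lambda^2}.$$

PROOF. Cut $[0,n]$ at the first $m$ records, delete these $m$ points, and reflect each of the first $m$ blocks. After reflection, the $i$th block ends when the path has for the first time dropped by $1-H_i$ within that block.

Conversely, take any $h\in(0,1)^m$ and any $n-m$ points in $[0,n]$. Their path ends at $-m$, so the $m$ successive drops all occur and the construction can be undone. Up to null sets this is a bijection, and it is piecewise affine with determinant $\pm1$. The density is therefore
$$\frac{n!}{n^n}\cdot\frac{n^{n-m}}{(n-m)!}=\pi(m).$$
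As $\sup S=H_1+\dots+H_K$, we get $T(a)=E\pi(\nu)$.

Let $f_m$ be the density of a sum of $m$ uniform variables. Given that the sum equals $a$, each term has mean $a/m$. Hence, for $m\ge2$,
$$P(\nu=m)=\int_0^1(1-t)f_{m-1}(a-t)\,dt=(1-a/m)f_m(a),$$
and the outer equality also holds for $m=1$. Since $m\ge4a(1-a/m)$, we have almost everywhere
$$-T'(a)=\sum_m\frac mn\pi(m)f_m(a)\ge\frac{4a}nT(a).$$
Integration gives $T(a)\le e^{-2a^2/n}$. □

The key to Corollary 1 is the following pair of bounds. Let $\sigma$ be the first time at which $S$ reaches $-a$.

**PROPOSITION 1.** *Put $T=T(a)$, $Q=E[\nu^2\pi(\nu)]/n$ and $R=E[a^2/(n-\sigma);\sigma<n]$. Then*
$$P(V^->a)\le T+Q,\qquad P(V^+>a)\le T-aT'(a+)=T+\frac anE[\nu\pi(\nu)]+R.$$

PROOF. (a) *The bound for $V^-$.* The deficit of points in an interval is the sum of the excesses on its two sides. So we consider records from both ends of $[0,n]$. Let $M_k$ be the height of the $k$th record from the left and $M_l'$ that of the $l$th record from the right. The endpoints count as records of index 0 and height 0.

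Call $(k,l)$ feasible if both records exist and the first lies strictly to the left of the second. After the $k$th record, the remaining points are uniform on the remaining interval. Reflecting that interval and using Lemma 2, we see that on this event the $k+l$ increases have constant density $\pi(k+l)$.

Suppose $V^->a\ge\sup S$. Then $M_k+M_l'>a$ for some feasible pair. Choose the largest such $k$, and then the smallest $l$. We have $l\ge1$ and $M_k+M_{l-1}'\le a$, and $(k+1,l)$ is not feasible. Hence
$$P(V^->a)\le T+\sum_{k\ge0,\ l\ge1}\big(\pi(k+l)-\pi(k+l+1)\big)P(\nu=k+l)=T+Q.$$

(b) *The bound for $V^+$.* Now call $(u,v)\in[0,\infty)^2$ feasible if a deficit $u$ is reached from the left and a deficit $v$ from the right, on nonoverlapping intervals. Feasibility is preserved when $u$ or $v$ decreases. By the same reflection, its probability is $T(u+v)$.

Let $h=a/J$, with $J$ an integer. If $V^+>a+h$, then $(kh,a-kh)$ is feasible for some $k\in\{0,\dots,J\}$. For the largest such $k$, either $k=J$ or $((k+1)h,a-kh)$ is not feasible. Thus
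$$P(V^+>a+h)\le T(a)+J\big(T(a)-T(a+h)\big).$$
Letting $J\to\infty$ gives the inequality.

It remains to prove the identity. The formula of Smirnov (1944), recalled as (2.1) in Massart (1990), reads
$$P(\sigma=a+j)=\frac{n!}{n^n}\,t_j(a)\frac{(n-j-a)^{n-j}}{(n-j)!},\qquad t_j(a)=\frac{a(a+j)^{j-1}}{j!},$$
for $0\le j<n-a$. The sum over $j$ is $T$. Differentiation of the factors $(n-j-a)^{n-j}$ contributes $-T-R/a$ to $T'(a+)$.

For the factors $t_j$ we use the Lagrange expansions
$$\sum_jt_j(a)z^j=e^{a\rho},\qquad\sum_{n\ge m}\frac{n^{n-m}}{(n-m)!}z^n=\frac{\rho^m}{1-\rho},\qquad\text{where }\rho=ze^\rho.$$
By Lemma 2, the generating function in $n$ of $(n^n/n!)T$ is $E\rho^\nu/(1-\rho)$. Replacing $t_j$ by $t_j'$ multiplies it by $\rho$. So the second contribution is $E\pi(\nu+1)=T-E[\nu\pi(\nu)]/n$. Adding the two proves the identity. □

One elementary estimate is needed here and in Section 3.

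**LEMMA 3.** *Let $\beta(\theta)=\theta/(e^\theta-1)$, $B=\theta/(1-e^{-\theta})$ and $\chi=\beta-1-\log\beta$. For $0<\theta\le4$,*
$$B-1\le\frac\theta2\Big(1+\frac\theta6\Big),\qquad\chi(\theta)\le\frac{\theta^2}8-\frac{\theta^4}{800}.$$
*In particular, $n\chi(\theta)-a\theta\le-2\lambda^2-\lambda^2\theta^2/50$.*

PROOF. Put $x=\theta/2$ and $w_k=x^2/(k\pi)^2$. We have
$$\sum w_k=\frac{x^2}6,\qquad x\coth x-1=\sum\frac{2w_k}{1+w_k},\qquad\frac{\sinh x}x=\prod(1+w_k).$$
The first bound follows from $B=x+x\coth x$. Next, $\chi=x\coth x-1+\log(\sinh x/x)$, so that
$$\frac{\theta^2}8-\chi(\theta)=\sum_kw_k^2\Big(\frac2{1+w_k}+\int_0^1\frac{t\,dt}{1+tw_k}\Big).$$
After division by $\theta^4$, this is decreasing in $\theta$. It suffices to note that $\chi(4)<1.68$. □

PROOF OF COROLLARY 1. By Theorem 2 we may take $F=F_0$ in the one-sided bounds. For $m\le n$ we have $m^2/n\le1+2\log(1/\pi(m))$. By concavity of $t\log(1/t)$,
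$$Q\le T+2T\log(1/T).\tag{2.1}$$
Since $t+t\log(1/t)$ increases on $(0,1]$, Lemma 2 and Proposition 1 give the bound for $D_n^-$.

Now let $\lambda^2\ge1.49$, so that $n\ge2$. If $n=2$, then $T=(1-\varepsilon)^2$ and
$$T-aT'=1-\lambda^2/2\le0.255<14e^{-4}\le(4\lambda^2+6)e^{-2\lambda^2}.$$
Assume $n\ge3$. From $a\nu/n\le\lambda^2+\nu^2/(4n)$ and (2.1) we get
$$T+\frac anE[\nu\pi(\nu)]\le(2\lambda^2+1.25)e^{-2\lambda^2}.\tag{2.2}$$

CLAIM. The number $\Delta=2/B-1/(2\lambda^2)$ is at least $0.32$.

PROOF OF THE CLAIM. If $\theta\le2.8$, then $2/B\ge0.67$ and $1/(2\lambda^2)\le0.34$. If $2.8\le\theta\le4$, we use $\lambda^2\ge3\theta^2/16$. It is then enough that
$$2\theta(1-e^{-\theta})-8/3-0.32\,\theta^2\ge0.$$
This function is concave on $[2.8,4]$ and exceeds $0.06$ at both ends. □

To bound $R$ we use the martingale of Reeve (2024). For $c>0$,
$$\mathcal M(t)=(1+c)^{-n}\Big(1+\frac c{1-t/n}\Big)^{N(t,n]},\qquad0\le t<n,$$
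is a product of $n$ independent positive martingales with mean 1. Hence $E[\mathcal M(\sigma);\sigma<n]\le1$.

Put $y=1-\sigma/n$ and $\zeta=\log(1+c/y)$. As $N(\sigma,n]=ny+a$,
$$\log(y\mathcal M(\sigma))=\log\frac c{e^\zeta-1}+nc\beta(\zeta)+a\zeta-n\log(1+c).$$
The right side is convex in $\zeta$. Since $-\beta'(\theta)=(B-1)/(e^\theta-1)$, its minimum is at $\zeta=\theta$ if we choose $c$ by
$$\frac c{e^\theta-1}=\frac{\varepsilon}{B-1}\Big(1-\frac B{4\lambda^2}\Big).$$
This is positive by the Claim. Also $c\beta(\theta)-\log(1+c)\ge-\chi(\theta)$, because $\log t\le t-1$. As $R=\lambda^2E[1/y;\sigma<n]$, we obtain
$$R\le\frac{2(B-1)}\theta\Big(2\lambda^2+\frac1\Delta\Big)e^{n\chi(\theta)-a\theta}.$$
Lemma 3 and the Claim now give
$$e^{2\lambda^2}R\le(2\lambda^2+3.125)\,e^{\theta/6-\lambda^2\theta^2/50}\le(2\lambda^2+3.125)\,e^{25/(72\lambda^2)}.$$
The last expression minus $2\lambda^2$ is decreasing in $\lambda$, and it is below $4.73$ at $\lambda^2=1.49$. Together with (2.2) and Proposition 1, this proves the bound for $D_n^+$.

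Adding the two bounds gives (1.1) for $\lambda^2\ge1.49$. For smaller $\lambda$, the right side of (1.1) exceeds 1. □

## 3. Proof of the main result.

We start with the counting problem. A subset of size $k$ cut off by an orthant is called a $k$-set. For integers $a_1,\dots,a_d\ge0$, build a set by taking, for $i=1,\dots,d$ in turn, the first $a_i$ points of the $i$th order that have not yet been taken. The sets built in this way are exactly the unions of initial segments.

Let $u_j$ be the number of such unions of size $j$. Separating the cases $a_d\ge1$ and $a_d=0$ for the second inequality, we find
$$u_j\le\binom{j+d-1}{d-1},\qquad u_j\le u_{j-1}+\binom{j+d-2}{d-2}.\tag{3.1}$$
The first bound is analogous to that of Clarkson (1993) for arrangements. It gives $\kappa_d\le1/(d-1)!$.

Let $Y_1,\dots,Y_d$ be independent with law $F$, and let $Y$ be their coordinatewise maximum. Let $G$ be the event that $Y_i$ has the largest $i$th coordinate for every $i$. Define
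$$\mu_F(J)=P\big(G,\ F(Y)\in J\big).$$

**LEMMA 4.** *For $0<r<1/2$, the measure $\mu_F$ has density at most $\kappa_d(\frac12+r)^{d-1}$ on $(\frac12-r,\frac12+r)$.*

PROOF. A set of $L$ points has at most $h_d(k\vee(L-k))$ different $k$-sets. This follows by adding $|L-2k|$ points below or above all the others.

Take $L$ independent points with law $F$ and an open subinterval $J$. Each ordered $d$-tuple of distinct points satisfying $G$ defines a $k$-set through its maximum, and this set determines the tuple. By the law of large numbers, the expected number of such tuples with $k/L\in J$ is at least $(\mu_F(J)-o(1))L^d$. It is also at most
$$(L|J|+1)(\kappa_d+o(1))\big((\tfrac12+r)L\big)^{d-1}.\qquad\square$$

PROOF OF THEOREM 1(ii). For the uniform law on the cube, $\mu_F$ has density $(s\log(1/s))^{d-1}/(d-1)!$. Lemma 4 then gives the stated lower bound.

Let $d\le4$. Take $4q$ points labelled $(g,t)$, with $1\le g\le4$ and $1\le t\le q$. The $i$th order lists $(i,1),\dots,(i,q)$ first, and then the other points by decreasing $t$. For $g\ne i$, the rank of $(g,t)$ is at least $q+3(q-t)+1$. So the ranks of any point in two different orders add up to at least $2q+1$.

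If $\sum a_i=2q-1$, the initial segments of lengths $a_i$ are therefore disjoint. Their union omits the next point of each order, so it determines $(a_i)$. After adding two points above all the others, we get
$$h_d(2q+1)\ge\binom{2q+d-2}{d-1}.$$
Hence $\kappa_d=1/(d-1)!$.

Let $d\ge5$, and take $L=2m$ points. The initial segments of length $\lfloor9L/40\rfloor$ in five of the orders have total size at least $9L/8-5$. Two of them therefore share at least $L/80-1$ points. Number these two orders $d-1$ and $d$.

Fix $a_1,\dots,a_{d-2}$ with sum at most $L/160$, and put $j=m-\sum_{i\le d-2}a_i$, so that $j>9L/20$. At least $L/160-1$ shared points have not been taken. Suppose that such a point has rank $r$ among the remaining points in order $d-1$. The choices $(r-1,j-r+1)$ and $(r,j-r)$ of $(a_{d-1},a_d)$ build the same set, because in the first case the last order takes this point.

Different points have different ranks $r$, and the number of choices of $a_1,\dots,a_{d-2}$ is of order $L^{d-2}$. So $u_m$ falls short of the first bound in (3.1) by at least $c\,m^{d-1}$ for large $m$, with $c>0$ depending only on $d$. □

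For the upper bound in (i), divide $[0,1]^d$ into closed cubes of side $\delta=1/\lceil\lambda^{4/3}\rceil$, which we call cells. For the cell with upper corner $x$, put
$$W_i=C_x\setminus C_{x-\delta e_i},\qquad\ell_i=F(W_i)\le\delta,\qquad W=\bigcup_iW_i.$$
As $y$ runs over the cell, $A_y=C_x\setminus C_y$ runs over unions of initial parts of the slabs $W_i$. The slabs may overlap heavily. The next lemma shows that overlap only helps.

**LEMMA 5.** *Let $\Pi$ be a Poisson process with intensity $rF$, let $\tau$ be real, and put $b=r(e^\tau-1)-n\tau$. Then*
$$E\sup_ye^{\tau(\Pi(A_y)-nF(A_y))}\le e^{d\delta|b|}\prod_{i=1}^d\big(2+r(\tau e^\tau-e^\tau+1)\ell_i\big).$$

PROOF. Consider first $d$ finite ordered lists, possibly overlapping, whose elements carry i.i.d. weights. Add $d$ disjoint lists of new elements, of the same lengths, with further i.i.d. weights. Start from the family of unions of initial segments of the new lists.

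For $i=1,\dots,d$, treat the elements of the $i$th new list in order. For each one, apply successively the shifts from it to the first, second, … element of the $i$th old list. In any set containing the new element, this replaces it by the first element of that old list which the set lacks, if there is one. The final family thus contains every union of old initial segments.

By Lemma 1, the largest weight of such a union is stochastically at most a sum of $d$ independent maxima of random walks. Apply this to a population of $L$ independent points with law $F$, the lists being its traces on the slabs. Give the points weights $\tau(K_p-n/L)$, with $K_p$ independent Poisson variables of mean $r/L$, and let $L\to\infty$. We find that the expectation in the lemma is at most
$$\prod_iE\sup_{t\le\ell_i}e^{bt}\Lambda_t,$$
where $\Lambda_t=\exp(\tau\Pi_t-r(e^\tau-1)t)$ and $\Pi_t$ is a Poisson process of rate $r$.

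Let $\Lambda^*=\sup_{t\le\ell}\Lambda_t$. Integration of Doob's inequality gives
$$E\Lambda^*\le1+E[\Lambda_\ell\log\Lambda_\ell]+E[\Lambda_\ell\log(\Lambda^*/\Lambda_\ell)].$$
The middle term is $r(\tau e^\tau-e^\tau+1)\ell$. Under the probability with density $\Lambda_\ell$, the process $\Lambda_{\ell-t}/\Lambda_\ell$ is a positive martingale with mean 1. Its supremum exceeds $s$ with probability at most $1/s$, so the last term is at most 1. □

PROOF OF THEOREM 1(i) (upper bound). All error terms below refer to $\lambda\to\infty$ and are uniform in $n$, $F$ and the cell. It suffices to treat $D_n^+$ and $D_n^-$ separately.

(a) *One cell.* Put $X=N-nF$. For $D_n^+$, let $C=C_x\setminus W$ and $M=\sup_yX(W\setminus A_y)$. For $D_n^-$, let $C$ be the complement of $C_x$ and $M=\sup_yX(A_y)$. In both cases, the level $\lambda$ is exceeded in the cell exactly when $X(C)+M>a$.

Write $u=F(C)$, $w=F(W)$ and $p=u/(1-w)$. Given the observations in $W$, the count $N(C)$ is binomial with parameters $m=n-N(W)$ and $p$. Put $z=1-p+pe^\theta$. Exponential tilting bounds the conditional probability of exceedance by
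$$\gamma_m\,z^m\,e^{-\theta(nu+a-M)},\qquad\gamma_m=1\wedge\frac{\max_jP\big(\mathrm{Bin}(m,pe^\theta/z)=j\big)}{1-e^{-\theta}}.$$

Let $Z=1+u(e^\theta-1)$. Then $E[z^me^{\theta M}]=Z^nE'e^{\theta M}$, where under $E'$ the observations are i.i.d. with a law equal to $F/Z$ on $W$. Give them independent Poisson multiplicities with mean 1. As $e^{\theta M}$ is convex in the multiplicities, its expectation does not decrease. The points in $W$ now form a Poisson process with intensity $rF$, where $r=n/Z\le n$. Set
$$g(u)=n\log Z-n\theta u-\theta a,\qquad H=8\lambda^2e^\theta,$$
and note that $g'(u)=r(e^\theta-1)-n\theta$.

For $D_n^-$, apply Lemma 5 with $\tau=\theta$. For $D_n^+$, write $M=X(W)+\sup_y(-X(A_y))$. Tilting by $e^{\theta X(W)}$ produces the factor $e^{wg'(u)}$ and changes the rate to $re^\theta$. We then apply Lemma 5 with $\tau=-\theta$.

In both cases $|b|=|g'(u)|$, and the coefficient of $\ell_i$ is at most $ne^\theta\theta^2/2=H$. Therefore, for any $\gamma>0$,
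$$P\big(X(C)+M>a,\ \gamma_m\le\gamma\big)\le\gamma\,e^{g(u)+2d\delta|g'(u)|}\prod_i(2+H\ell_i).\tag{3.2}$$

(b) *Localization.* The function $g$ attains its maximum $n\chi(\theta)-\theta a$ at
$$u^*=\frac1\theta-\frac1{e^\theta-1}=\frac12+O(\theta).$$
On $[0,1]$ we have $16\lambda^2e^{-\theta}\le-g''\le16\lambda^2e^{2\theta}$. Put $v=\lambda|u-u^*|$. Since $\lambda\delta\to0$, Lemma 3 gives
$$g(u)+2d\delta|g'(u)|\le-2\lambda^2-\frac{\lambda^2\theta^2}{50}-\big(8e^{-\theta}-o(1)\big)v^2+o(1).$$
If $\varepsilon>\lambda^{-1/2}$ or $v>\lambda^{1/2}$, use (3.2) with $\gamma=1$. All such cells together contribute $O(e^{-2\lambda^2-c\lambda})$ for some $c>0$.

In the remaining case, $n\ge\lambda^3$, $\theta\to0$ and $u\to1/2$. For large $\lambda$,
$$P\big(N(W)>n\lambda^{-1/3}\big)\le(ed\delta\lambda^{1/3})^{n\lambda^{-1/3}}\le e^{-\lambda^{8/3}},$$
which is negligible even after summing over the cells. Off this event, the local limit theorem gives $\gamma_m\le(1+o(1))/(2\lambda\sqrt{2\pi})$.

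Let $s^*=u^*$ for $D_n^+$ and $s^*=1-u^*$ for $D_n^-$. For $\omega=\omega(\lambda)\to0$, define
$$\phi(s)=e^{-(8-\omega)\lambda^2(s-s^*)^2}\,\mathbf 1_{\{|s-1/2|<\omega\}},$$
and let $\phi_x$ be the infimum of $\phi\circ F$ over the cell. The function $F$ varies by at most $d\delta=o(1/\lambda)$ on a cell. So, if $\omega$ tends to 0 slowly enough,
$$e^{2\lambda^2}P(D_n^\pm>\lambda)\le\frac{1+o(1)}{2\lambda\sqrt{2\pi}}\sum_x\phi_x\prod_i\big(2+H\ell_i(x)\big)+o(1).\tag{3.3}$$
Here $H\sim8\lambda^2$ and $\int\phi\le(1+o(1))\sqrt{\pi/8}/\lambda$.

(c) *Summation.* Expand the product in (3.3). The terms with no factor $\ell_i$ total at most $(2/\delta)^d$, which is $o(H^d/\lambda)$ because $d\ge2$.

Along a grid line in direction $i$, the intervals $(F(x-\delta e_i),F(x))$ are disjoint. So $\sum\phi_x\ell_i(x)\le\int\phi$ on that line. The terms with between 1 and $d-1$ factors $\ell_i$ therefore total
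$$O\big(H(H\delta)^{d-2}\delta^{1-d}/\lambda\big)=o(H^d/\lambda).$$

Finally, $\prod_i\ell_i(x)$ is the probability that $Y_i\in W_i(x)$ for every $i$. These events are disjoint as $x$ varies, and each forces $Y$ into the corresponding cell. If one of them occurs and $G$ does not, then for some $j\ne i$ the $i$th coordinates of $Y_i$ and $Y_j$ lie in the same grid interval. By Lemma 4,
$$\sum_x\phi_x\prod_i\ell_i(x)\le\int\phi\,d\mu_F+d^2\delta\le\big(2^{1-d}\kappa_d+o(1)\big)\frac{\sqrt{\pi/8}}\lambda.$$
The right side of (3.3) is thus at most $(\kappa_d+o(1))(4\lambda^2)^{d-1}$. □

PROOF OF THEOREM 1(i) (lower bound). (a) *Choice of $F$.* Fix a large $m$ and a configuration attaining $h=h_d(m)$. For $d=2$, take $2m$ points on the antidiagonal, which are optimal by (3.1). Add one point below and one above all the others, and put $L=2m+2$.

Call a $k$-set proper if its $d$ coordinate maxima are attained at $d$ different points. For each $k=L/2+j$ with $1\le j\le d-1$, there are at least $h-O(m^{d-2})$ proper $k$-sets. This is immediate for $d=2$. For $d\ge3$, the second inequality in (3.1) gives that many $k$-sets, and only $O(m^{d-2})$ of them are improper. Indeed, an improper set is determined by a point maximal in two coordinates together with the maximal points in $d-3$ other coordinates, since its size is fixed.

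Replace the coordinates by their increasing ranks. Let $F$ give mass $1/L$ uniformly to each segment $\{p+t(1,\dots,1):0\le t\le1\}$, where $p$ runs over the configuration.

For a proper $k$-set $\Gamma$ with maximal points $p_1,\dots,p_d$, and for $e\in[0,1/L]^d$, there is an orthant $C(\Gamma,e)$ with the following trace. It contains the initial part of mass $e_i$ of the segment of $p_i$, the whole segments of the other points of $\Gamma$, and no other mass. Its probability is
$$s=(k-d)/L+\sum_ie_i.$$

Lay the segments end to end along $[0,1]$. By Donsker's theorem, it is enough to bound from below the tail probabilities for the Gaussian limit $\mathbb G$. Here $\mathbb G(C)$ is the sum of the increments of a Brownian bridge over the intervals that form $C$.

(b) *One proper set.* Fix a small $\eta>0$. Let $E_\Gamma^\pm$ be the event that $\max_e\pm\mathbb G(C(\Gamma,e))$ exceeds $\lambda$ and is attained in the cube $[\eta,1/L-\eta]^d$.

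For Brownian motion on $[0,\ell]$, consider the time $e$ of the maximum, the rise $\alpha$ before it and the fall $\alpha'$ after it. Their joint density is
$$2\,\frac{\alpha}{e}\,\frac{\alpha'}{\ell-e}\,\varphi_e(\alpha)\varphi_{\ell-e}(\alpha'),\qquad\alpha,\alpha'>0,$$
where $\varphi_t$ is the centered normal density with variance $t$ [Karatzas and Shreve (1991), Section 2.8].

Apply this on the $d$ disjoint intervals, and condition the total increment on $[0,1]$ to be zero. The joint density of the maximizer $e$ and the maximum $z$ is then $\varphi_{s(1-s)}(z)$ times
$$E\Big[\prod_i\frac{2(\alpha_i)_+(\alpha_i')_+}{e_i(1/L-e_i)}\ \Big|\ \mathbb G(C(\Gamma,e))=z\Big],$$
where $\alpha_i$ and $-\alpha_i'$ are the increments of the bridge over the two parts of the $i$th interval.

Under this conditioning, $\alpha_i/e_i-z/s$ and $\alpha_i'/(1/L-e_i)-z/(1-s)$ are centered Gaussian, with variances bounded on the cube. So the expectation is asymptotic to $(2z^2/(s(1-s)))^d$ as $z\to\infty$, uniformly in $e$. Integrating over $z>\lambda$ and applying Laplace's method at $s=1/2$, we get
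$$P(E_\Gamma^\pm)=\big(v_\Gamma(\eta)+o(1)\big)(8\lambda^2)^{d-1}e^{-2\lambda^2}.\tag{3.4}$$
Here $v_\Gamma(\eta)$ is the density of $s$ at $1/2$ under Lebesgue measure on the cube. If $|\Gamma|=L/2+j$, it tends to $L^{1-d}f_d(d-j)$ as $\eta\to0$.

(c) *Intersections.* Let $C$ and $C'$ be orthants from the cubes of two different proper sets. Then $F(C\triangle C')\ge\eta$, and $|F(C)-F(C')|\le1/2$ for large $m$. The variance of $\mathbb G(C)-\mathbb G(C')$ is therefore at least $\eta/2$. By the parallelogram identity, that of $\mathbb G(C)+\mathbb G(C')$ is at most $1-\eta/2$.

For any two of our orthants, the variance of $\mathbb G(C)-\mathbb G(C')$ is at most $1-1/L$, since both contain the lowest segment.

On the intersection of two of the events $E_\Gamma^\pm$, a bounded Gaussian process with maximal variance below 1 thus exceeds $2\lambda$. By the inequality of Borell (1975), this has probability $o(e^{-2\lambda^2})$.

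Bonferroni's inequality now lets us add the estimates (3.4). Since $\sum_{j=1}^{d-1}f_d(j)=1$, letting $\eta\to0$ gives
$$\liminf_{\lambda\to\infty}\frac{\sup_{n,F}P(D_n^\pm>\lambda)}{(4\lambda^2)^{d-1}e^{-2\lambda^2}}\ge\frac{h_d(m)-O(m^{d-2})}{(m+1)^{d-1}}.$$
For $D_n$ the events of both signs contribute, and the right side is doubled. Taking the upper limit in $m$ completes the proof. □
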